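# The Effective Dimension of Multivariate Spatial Regression with Lag and Error Dependence and Too Few Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many parameters the multivariate general nesting spatio-temporal (MGNST) model effectively contains when its instrumental-variable rank condition fails. We consider Gaussian errors, a fixed number $K$ of responses, common regressors, and sufficiently irregular spatial weights. For all diagonalizable true lag and error matrices, we obtain the exact local learning coefficient and its multiplicity at every observationally equivalent parameter. For a positive prior on a truncated parameter space, this gives the log marginal likelihood up to a stochastically bounded remainder, except possibly at finitely many truncation radii.

With no instruments and no spatial dependence, the $2K^2$ spatial parameters require the penalty $\frac32K^2\log n-2\lfloor K/2\rfloor\log\log n$. With no instruments and a spatial error model whose eigenvalues are real, distinct and nonzero, they require $(2K^2-\lfloor K^2/4\rfloor)\log n$. In the latter case, if $K\ge2$, the posterior becomes certain of a spatial lag effect although the true lag matrix is zero. This persists under weak instruments that make maximum likelihood consistent.

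We also examine penalized AIC and BIC based on Hessian degrees of freedom. Suppose that $K\ge2$, there is no spatial dependence, and the rank condition fails. If the penalty weight is tuned over a sufficiently fine unbounded grid, both criteria prefer the full model to the true one with probability tending to one.

## 1. Introduction

Regional outcomes may resemble those of neighboring regions because the outcomes influence one another, or because their unobserved causes are spatially correlated. The first mechanism is called spatial lag dependence and the second spatial error dependence. They have different policy implications, and applied studies commonly choose between them by information criteria or posterior probabilities (LeSage and Pace, 2009).

For several responses, Yang and Lee (2017) studied the multivariate spatial autoregressive model (MSAR). Nishii, Ohta and Tanaka (2026) developed the MGNST model, which has both a $K\times K$ lag matrix $R$ and a $K\times K$ error matrix $\Lambda$. It contains the MSAR, the multivariate spatial error model (MSEM), and vector autoregression with exogenous variables (VARX). They proved identifiability under an instrumental-variable rank condition and a condition on the weights. For situations in which lag and error are hard to separate, they proposed ridge estimation and two criteria, pAIC and pBIC, which count parameters through the penalized Hessian.

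The rank condition can fail precisely at the submodels being compared. A general nesting specification includes spatially lagged regressors. If every regressor is accompanied by its spatial lag, an ordinary MSEM or VARX supplies no instruments at all. Even without lagged regressors, the condition fails at these submodels whenever the slope matrix has rank below $K$. Identification failures for one response are studied by Lee and Yu (2016) and Martellosio (2022). For several responses, the equivalent parameters can form a set with singular points and with components of different dimensions, so there is no evident way to count parameters.

Singular learning theory shows that the count governing the marginal likelihood is twice the *learning coefficient* (Watanabe, 2009). This coefficient is also the input to the singular BIC of Drton and Plummer (2017), but it must be computed separately for each model. The closest known computations concern products of unrelated matrices, in reduced-rank regression (Aoyagi and Watanabe, 2005) and deep linear networks (Aoyagi, 2024). There the count equals the codimension of the set of equivalent parameters (Lehalleur and Rimányi, 2024). In the MGNST model, the data determine the sum $R+\Lambda$ as well as the product $\Lambda R$. This leads to a matrix Riccati equation, and the count need not be an integer. To our knowledge, it has not been computed before.

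This paper gives three results under the assumptions of Section 3. First, we derive a closed formula for the local effective dimension and its logarithmic correction. It holds for every $K$, every degree of instrument deficiency, and all diagonalizable true matrices, including those with repeated or nonreal eigenvalues.

Second, we obtain the marginal likelihood and locate the posterior. In partially identified models, the prior on the identified set typically remains influential (Moon and Schorfheide, 2012). Here entire components of that set lose all posterior mass. Under an MSEM with distinct nonzero real eigenvalues, $K\ge2$ and no instruments, the posterior transfers half of the eigenvalues of $\Lambda$ to $R$, up to rounding.

Third, we show that Hessian degrees of freedom cannot be tuned freely as a substitute for this count. When $K\ge2$, there is no spatial dependence, and the rank condition fails, their infimum over the penalty weight tends to $-\infty$.

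Section 2 recalls the volume orders used in singular learning theory. Section 3 states the model and describes its equivalent parameters. Section 4 presents the main results, Section 5 specializes them to two responses, and Section 6 discusses their scope. All proofs are in Appendices A–E.

## 2. Background on Singular Models

A prime denotes transposition, $\|\cdot\|$ is the Frobenius norm, and $x_+=\max(x,0)$. Positive constants $c$ and $C$ may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, using the semidefinite order for symmetric matrices.

A continuous map $f$ has **order $(d,\nu)$** at a zero $z$ if every sufficiently small neighborhood $\mathcal U$ of $z$ satisfies
$$
\operatorname{vol}\{x\in\mathcal U:\|f(x)\|\le\varepsilon\}\asymp\varepsilon^{d}\,|\log\varepsilon|^{\nu}\qquad(\varepsilon\to0).
$$
In the terminology of Watanabe (2009), $\|f\|^2$ has local learning coefficient $d/2$ and multiplicity $\nu+1$. Integration over level sets gives
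$$
\int_{\mathcal U}e^{-cn\|f(x)\|^2}dx\asymp n^{-d/2}(\log n)^{\nu}. \tag{1}
$$

The order is unchanged by a local diffeomorphism, and by replacing $\|f\|$ with a comparable function. The orders of maps in separate variables add. The identity map of $\mathbb R^d$ has order $(d,0)$, which gives the penalty $d\log n$ of Schwarz (1978).

## 3. The MGNST Model without the Rank Condition

### 3.1 Model and assumptions

Let $Y$ be the $n\times K$ response matrix, $W$ an $n\times n$ spatial weight matrix, and $X$ an $n\times p$ design matrix common to all equations. The responses at the previous time may be columns of $X$, and all statements are conditional on $X$. **The MGNST model** is
$$
Y=WYR'+XB+U,\qquad U=WU\Lambda'+E, \tag{2}
$$
where the rows of $E$ are independent $N(0,\Sigma)$.

Write $z=(R,\Lambda)$ and $\theta=(z,B,\Sigma)$, and let $\ell(\theta)$ be the log-likelihood. There are $q=pK+K(K+1)/2$ nonspatial parameters. We fix $K$ and $p$ and let $n\to\infty$. The true values $z_0$ and $\Sigma_0$ are fixed, while $B_0$ may be any bounded sequence.

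The parameter space is $\Theta=\mathcal K\times\mathbb R^{p\times K}\times\mathcal S$. Here $\mathcal S$ is a compact neighborhood of $\Sigma_0$ in the positive definite matrices, and
$$
\mathcal K=\{z:\ \operatorname{sr}(R)\le\bar\rho,\ \ \operatorname{sr}(\Lambda)\le\bar\rho,\ \ \|z\|^2=\|R\|^2+\|\Lambda\|^2\le\tau\}.
$$
The symbol $\operatorname{sr}$ denotes the spectral radius, $\bar\rho<1$, and all three inequalities are strict at $z_0$.

Let $M_0=\mathbb E(Y)$ and regress its spatial lag on the design:
$$
WM_0=X\Gamma_n+M_1,\qquad X'M_1=0,\qquad J_n=M_1'M_1.
$$
For a common design, the rank condition of Nishii, Ohta and Tanaka (2026, Proposition 1) says that $J_n$ is nonsingular. We assume the following.

- **(A1)** $\sup_{n,j}\|W^j\|_{\rm op}<\infty$ and $X'X\asymp nI_p$.
- **(A2)** $\big\|\sum_{i,j=0}^2c_{ij}(W')^iW^j\big\|^2\ge cn\sum_{i,j}c_{ij}^2$ for all real $c_{ij}$.
- **(A3)** $J_n\asymp n\Pi$, where $\Pi$ is the orthogonal projection onto a fixed subspace $\mathcal V\subset\mathbb R^K$. The case $\mathcal V=\{0\}$ is allowed.

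The bound on $W$ in (A1) holds for row-standardized undirected graphs of bounded degree. Assumption (A2) is a quantitative second-order version of the linear independence of $I_n,W,W',W'W$. It requires irregular weights and excludes symmetric ones. Appendix A verifies it for an example.

The space $\mathcal V$ contains the instrumented directions. To illustrate, let $W$ be row-standardized and $R_0=0$.

- Suppose $X=[\mathbf 1,X_1]$ and the Gram matrix of $[\mathbf 1,X_1,WX_1]$ is comparable to $nI$. For fixed $B_0$, $\mathcal V$ is the row space of the slope matrix.
- Suppose $X=[\mathbf 1,X_1,WX_1]$ and the true coefficients of $WX_1$ vanish. Then $\mathcal V=\{0\}$, however large the other slopes are.

An intercept-only design has $\mathcal V=\{0\}$ for every $R_0$.

### 3.2 Observationally equivalent parameters

Define
$$
h_0(z)=\|R+\Lambda-R_0-\Lambda_0\|^2+\|\Lambda R-\Lambda_0R_0\|^2,\qquad
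h(z)=h_0(z)+\|(R-R_0)\Pi\|^2,
$$
and
$$
H_n(\theta)=n\|\Sigma-\Sigma_0\|^2+n\|B-B_0+\Gamma_n(R-R_0)'\|^2+nh_0(z)+\operatorname{tr}\{(R-R_0)J_n(R-R_0)'\}.
$$

**Proposition 1**: (Uniform likelihood bounds) *Under (A1) and (A2), there are random variables $\chi_n=O_p(1)$ such that, for all $\theta\in\Theta$,*
$$
-CH_n(\theta)-C\chi_n^2\ \le\ \ell(\theta)-\ell(\theta_0)\ \le\ -cH_n(\theta)+C\chi_n^2. \tag{3}
$$
*The parameters $\theta$ and $\theta_0$ give the same distribution if and only if $H_n(\theta)=0$.*

Under (A3), the equivalent spatial parameters are therefore the points of $\mathcal K$ that lie in
$$
\mathcal F=\{z:h(z)=0\}.
$$
The matrix polynomial $(tI-\Lambda)(tI-R)$ is constant on $\mathcal F$. Its determinant is then constant too, so the spectral-radius constraints are strict throughout $\mathcal F$.

Let $\mathcal C=\mathcal V+R_0\mathcal V+\dots+R_0^{K-1}\mathcal V$, the controllable subspace of linear systems theory. Define **the instrument deficiency** by
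$$
s=K-\dim\mathcal C.
$$
Let $\pi$ be an $s\times K$ matrix with orthonormal rows and kernel $\mathcal C$. For $z\in\mathcal F$, put
$$
\bar R=\pi R\pi',\qquad T(z)=\begin{pmatrix}\bar R&\pi\\0&\Lambda\end{pmatrix}.
$$

**Proposition 2**: (Equivalent parameters) *The set $\mathcal F$ consists of the pairs $(R_0+D\pi,\Lambda_0-D\pi)$ for which the graph of the $K\times s$ matrix $D$ is invariant under $T(z_0)$. The matrices $T(z)$, $z\in\mathcal F$, are all similar.*

For $\mathcal V=\{0\}$, this is the classical correspondence between factorizations of a matrix polynomial and invariant subspaces (Gohberg, Lancaster and Rodman, 1982). Both propositions are proved in Appendix A. Our last assumption is the following.

- **(A4)** The Jordan blocks of $T(z_0)$ have size at most two.

This holds whenever $R_0$ and $\Lambda_0$ are diagonalizable over $\mathbb C$. Indeed, a square-free polynomial $f$ annihilating both makes $f(T(z_0))$ strictly block triangular, so that $f(T(z_0))^2=0$.

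## 4. Marginal Likelihood and Model Selection

### 4.1 Local effective dimension

Fix $z\in\mathcal F$ and an eigenvalue $\zeta\in\mathbb C$ of $T(z)$. Define the following integers.

- $k$ and $l$ are the algebraic multiplicities of $\zeta$ in $\bar R$ and in $\Lambda$.
- $a$, $b$ and $a+b+r$ are the numbers of Jordan blocks of size two at $\zeta$ in $\bar R$, $\Lambda$ and $T(z)$, respectively.
- $u=k-2a-r$, $\ v=l-2b-r$, and $m=(2r-|u-v|)_+$.

Appendix B shows that these integers are nonnegative. Writing $m_\zeta$ for $m$ when needed, set
$$
\delta_\zeta=(k-a)(l-b)+ab-r\{r+\min(u,v)\}+\tfrac12\lfloor m^2/4\rfloor,
\qquad
\eta(m)=\begin{cases}\lfloor m/4\rfloor,&m\text{ even},\\ (m+1)/2,&m\text{ odd}.\end{cases} \tag{4}
$$

**Theorem 1**: (Exact local dimension) *Let $z_0$ and $\mathcal V$ satisfy (A4). At every $z\in\mathcal F$, the function $\sqrt h$ has order $(d(z),\nu(z))$, where*
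$$
d(z)=2K^2-\sum_{\zeta}\delta_\zeta,\qquad \nu(z)=\sum_{\operatorname{Im}\zeta\ge0}\eta(m_\zeta). \tag{5}
$$
*The sums run over distinct eigenvalues of $T(z)$.*

Only eigenvalues shared by $\bar R$ and $\Lambda$ contribute. If $T(z_0)$ is diagonalizable, the formula reduces to $\delta_\zeta=kl$ and $\nu(z)=0$. The proof occupies Appendices B and C.

### 4.2 Marginal likelihood and posterior distribution

Let $\varphi$ be a bounded, continuous and strictly positive prior density on $\Theta$. Its spatial factor may, for example, be the truncated Gaussian density corresponding to a fixed ridge penalty. The marginal likelihood is
$$
Z_n=\int_\Theta e^{\ell(\theta)}\varphi(\theta)\,d\theta.
$$

Let $d^*$ be the minimum of $d$ on $\mathcal F\cap\mathcal K$, and let $\nu^*$ be the largest value of $\nu$ among the minimizers. Let $\mathcal F^*$ be the subset of $\mathcal F\cap\mathcal K$ on which both values are attained. We call $\tau$ *noncritical* if some $z\in\mathcal F^*$ has $\|z\|^2<\tau$.

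All but finitely many $\tau$ are noncritical. The pair $(d,\nu)$ takes finitely many values on $\mathcal F$, and it suffices to exclude the infimum of $\|z\|^2$ associated with each.

**Theorem 2**: (Marginal likelihood and posterior) *Assume (A1)–(A4), and let $\tau$ be noncritical. Then*
$$
-2\log Z_n=-2\max_\Theta\ell+(q+d^*)\log n-2\nu^*\log\log n+O_p(1). \tag{6}
$$
*The posterior probability of any open set containing $\mathcal F^*$ tends to one in probability. If $z\in\mathcal F$ and $\|z\|^2<\tau$, every sufficiently small fixed neighborhood $\mathcal U$ of $z$ satisfies*
$$
\Pr(\mathcal U\mid Y)=n^{-\{d(z)-d^*\}/2}(\log n)^{\nu(z)-\nu^*}e^{O_p(1)}. \tag{7}
$$

The form of (6), and the preference of the posterior for the most singular points, are known for independent observations (Watanabe, 2009). Proposition 1 gives them for a single spatial field, and Theorem 1 supplies the coefficients.

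### 4.3 Special cases of the MGNST model

**Corollary 1**: (Nested models) *Assume (A1)–(A3), and in case (b) let $\tau$ be sufficiently large. Then $\tau$ is noncritical, and Theorem 2 holds with the following values.*

| | True spatial parameters | $d^*$ | $\nu^*$ |
|---|---|---|---|
| (a) | $R_0$ and $\Lambda_0$ together have $2K$ distinct eigenvalues | $2K^2$ | $0$ |
| (b) | MSEM: $R_0=0$, and $\Lambda_0$ has $K$ distinct nonzero real eigenvalues | $2K^2-\lfloor s^2/4\rfloor$ | $0$ |
| (c) | MSAR: $\Lambda_0=0$, and $R_0$ has $K$ distinct nonzero real eigenvalues | $2K^2-j(K-j)$, with $j=\min(s,\lfloor K/2\rfloor)$ | $0$ |
| (d) | VARX: $R_0=\Lambda_0=0$ | $2K^2-s(K-s)-\frac12\lfloor m^2/4\rfloor$, with $m=(3s-K)_+$ | $\eta(m)$ |

*In case (b), the lag matrix at each point of $\mathcal F^*$ has $\lfloor s/2\rfloor$ or $\lceil s/2\rceil$ nonzero eigenvalues, all of which are eigenvalues of $\Lambda_0$. A small neighborhood of the true value has posterior probability $n^{-\lfloor s^2/4\rfloor/2}e^{O_p(1)}$. If $\mathcal V=\{0\}$, every $\tau>\|\Lambda_0\|^2$ is sufficiently large.*

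Without instruments, $s=K$, and case (d) gives $d^*=3K^2/2$ and $\nu^*=\lfloor K/2\rfloor$.

In case (b), the MSEM itself is regular, because $h\asymp\|\Lambda-\Lambda_0\|^2$ on that submodel. With a prior of the same kind, its Bayes factor against the full model is therefore $n^{(K^2-\lfloor s^2/4\rfloor)/2}e^{O_p(1)}$. The marginal likelihood favors the true submodel, but ordinary BIC exaggerates the evidence by a power of $n$ when $s\ge2$.

Within the full model, the posterior in case (b) excludes the true value as soon as $s\ge2$. This can happen even when the model is identified.

**Corollary 2**: (Weak instruments) *Assume (A1) and (A2), let $K\ge2$, and let $z_0$ be as in case (b). Suppose $J_n\asymp\alpha_nI_K$, where $\alpha_n\to\infty$ and $\alpha_n=o(\log n)$. Then the rank condition holds, and the maximum likelihood estimator of $z$ over $\Theta$ is consistent. Nevertheless, for every $c_0$ below the smallest absolute eigenvalue of $\Lambda_0$,*
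$$
\Pr\{\operatorname{sr}(R)>c_0\mid Y\}\to1\quad\text{in probability}.
$$

Theorem 2 and both corollaries are proved in Appendix D.

### 4.4 Model evaluation by Hessian degrees of freedom

Let $\hat\theta_\gamma$ be any maximizer of $\ell(\theta)-\gamma\|z\|^2/2$ over $\Theta$. Let $\mathcal I_\gamma=-\nabla^2\ell(\hat\theta_\gamma)$, and let $\mathcal D$ be the Hessian of $\|z\|^2/2$ with respect to $\theta$. Nishii, Ohta and Tanaka (2026) define
$$
d_{\rm eff}(\gamma)=\operatorname{tr}\{\mathcal I_\gamma(\mathcal I_\gamma+\gamma\mathcal D)^{-1}\},\qquad
\mathrm{pIC}(\gamma)=-2\ell(\hat\theta_\gamma)+c_nd_{\rm eff}(\gamma),
$$
with $c_n=2$ for pAIC and $c_n=\log(Kn)$ for pBIC. They minimize over models and penalty weights jointly. We omit weights at which the inverse does not exist. The VARX submodel has no penalized parameters, so its degrees of freedom equal $q$.

**Theorem 3**: (Failure of tuned degrees of freedom) *Assume (A1)–(A3), $K\ge2$, $R_0=\Lambda_0=0$ and $\mathcal V\ne\mathbb R^K$.*

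*(i) There are random variables $t_n$, bounded away from zero and infinity in probability, such that, uniformly for $\omega$ in a compact subset of $(1,\infty)$,*
$$
d_{\rm eff}(\omega t_n\sqrt n)\le q+2K^2-\frac{\omega}{\omega-1}+o_p(1). \tag{8}
$$
*At these weights, $\mathcal I_\gamma+\gamma\mathcal D$ is positive definite with probability tending to one. In particular, $\inf_\gamma d_{\rm eff}(\gamma)\to-\infty$ in probability.*

*(ii) Suppose the search set contains $\{\omega_0^j:j=0,1,2,\dots\}$, where $1<\omega_0<2K^2/(2K^2-1)$. Then pAIC and pBIC both prefer the full model to the true VARX model with probability tending to one.*

The proof is in Appendix E. Just above the weight $t_n\sqrt n$, the penalty almost cancels a direction of positive curvature of the log-likelihood. The fit barely changes there, while the trace becomes large and negative.

## 5. Analysis of the Bivariate Model

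Let $K=2$ and $\mathcal V=\{0\}$. Ordinary BIC charges $8\log n$ for the spatial parameters. By Corollary 1, the correct charge is $7\log n$ in cases (b) and (c), and $6\log n-2\log\log n$ in case (d).

For a numerical illustration, take $R_0=0$ and the strong error matrix used by Nishii, Ohta and Tanaka (2026),
$$
\Lambda_0=\begin{pmatrix}0.50&0.12\\0.10&0.40\end{pmatrix}.
$$
Its eigenvalues are approximately $0.570$ and $0.330$. The posterior distribution of $\operatorname{tr}R$ concentrates on these two values, although the true trace is zero. The mass near the true parameter is of order $n^{-1/2}$.

Theorem 3(ii) requires a grid ratio below $8/7\approx1.143$. The refined grid of that study has ratio $10^{0.05}\approx1.122$. Its implementation, however, caps $\gamma$ and refines the grid only locally, and its reported analyses satisfy the rank condition. Theorem 3 therefore concerns the criteria themselves and makes no assertion about those numerical results.

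## 6. Conclusion and Discussion

Under (A1)–(A4), the effective dimension of the MGNST model is determined by the eigenvalues that can be shared between its lag and error matrices. Equations (4)–(6) give the resulting penalty, including the iterated logarithm.

The results have two practical consequences. Strong posterior evidence for a nonzero lag matrix can arise solely from the dimensions of the equivalent parameter sets, so it should be checked by comparing submodels. In addition, minimizing a Hessian trace over the penalty weight can reward a nearly singular Hessian.

Several cases remain open: equation-specific regressors, symmetric or nearly symmetric weights, growing $K$, and Jordan blocks of $T(z_0)$ of size three or more.

## Appendix A: Proofs of the Propositions

**Proof of Proposition 1.** Put $S_R=I-R\otimes W$ and $S_\Lambda=I-\Lambda\otimes W$. The vector $\operatorname{vec}Y$ has mean and precision
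$$
\mu_\theta=S_R^{-1}\operatorname{vec}(XB),\qquad \Omega_\theta=S_R'S_\Lambda'(\Sigma^{-1}\otimes I_n)S_\Lambda S_R.
$$
Cauchy's formula on a circle of radius $(1+\bar\rho)/2$ shows that $\sum_j\|R^j\|$ and $\sum_j\|\Lambda^j\|$ are bounded on $\mathcal K$. By (A1) and the Neumann series, $S_R$, $S_\Lambda$ and their inverses have bounded operator norms. Hence $\Omega_\theta\asymp I$ uniformly.

With $P_0=I$, $P_1=R+\Lambda$ and $P_2=\Lambda R$, we have
$$
\Omega_\theta=\sum_{i,j=0}^2(-1)^{i+j}P_i'\Sigma^{-1}P_j\otimes(W')^iW^j. \tag{9}
$$
Apply (A2) to each $n\times n$ block. The coefficients with $i=0$ determine $(\Sigma,P_1,P_2)$ through a Lipschitz map, and all coefficients are Lipschitz in $(\Sigma,P_1,P_2)$. Thus
$$
\|\Omega_\theta-\Omega_{\theta_0}\|^2\asymp n\|\Sigma-\Sigma_0\|^2+nh_0(z).
$$
The mean difference $e=\mu_\theta-\mu_{\theta_0}$ satisfies
$$
S_Re=\operatorname{vec}\big[X\{B-B_0+\Gamma_n(R-R_0)'\}+M_1(R-R_0)'\big]. \tag{10}
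$$
Consequently, $\|\Omega_\theta-\Omega_{\theta_0}\|^2+\|e\|^2\asymp H_n(\theta)$. This proves the last assertion.

Let $w=\operatorname{vec}Y-\mu_{\theta_0}$, and let $\lambda_i$ be the eigenvalues of $\Omega_{\theta_0}^{-1/2}\Omega_\theta\Omega_{\theta_0}^{-1/2}$. Then $\ell(\theta)-\ell(\theta_0)=-\mathrm{KL}(\theta)+\xi(\theta)$, where
$$
\mathrm{KL}(\theta)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)+\tfrac12e'\Omega_\theta e
$$
and $\xi(\theta)$ is the centered version of $e'\Omega_\theta w-\frac12w'(\Omega_\theta-\Omega_{\theta_0})w$. The $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$. Hence both $\mathrm{KL}(\theta)$ and $\operatorname{Var}\xi(\theta)$ are comparable to $H_n(\theta)$.

By (9), the matrices $\Omega_\theta$ span a space of dimension at most $9K^2$. By (10), each block of $\Omega_\theta e$ lies in the column span of the matrices $(W')^iW^j[X,M_1]$ with $i\le2$ and $j\le1$. Thus all $\xi(\theta)$ lie in a space of centered polynomials in $w$ whose dimension is bounded in $n$.

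Let $\chi_n^2$ be the sum of squares of an $L^2$-orthonormal basis of this space. Then $\mathbb E\chi_n^2\le C$, and the Cauchy–Schwarz inequality gives $|\xi(\theta)|\le C\chi_nH_n(\theta)^{1/2}$ for all $\theta$ simultaneously. The arithmetic–geometric mean inequality yields (3). ∎

**Proof of Proposition 2.** We use a reduction that is also needed for Theorem 1. Let $z_*\in\mathcal F$ satisfy $R_*=R_0$ on $\mathcal C$, as $z_0$ does. Put
$$
\Delta=R-R_*,\qquad F=R+\Lambda-R_*-\Lambda_*,\qquad \Phi=\Lambda_*\Delta-\Delta R_*-\Delta^2.
$$
Then $\Lambda R-\Lambda_*R_*=\Phi+FR$. On bounded sets, therefore, $\sqrt h\asymp\|F\|+\|\Phi\|+\|\Delta\Pi\|$.

For any vector $x$,
$$
\Delta R_*x=(\Lambda_*-\Delta)\Delta x-\Phi x.
$$
Iterating from $x\in\mathcal V$ gives $\|\Delta\Pi_{\mathcal C}\|\le C(\|\Phi\|+\|\Delta\Pi\|)$, where $\Pi_{\mathcal C}=I-\pi'\pi$.

Write $\Delta=\Delta\Pi_{\mathcal C}+D\pi$. Since $\pi R_*=\bar R_*\pi$, we have $\Phi=\Psi(D)\pi+O(\|\Delta\Pi_{\mathcal C}\|)$, where
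$$
\Psi(D)=\Lambda_*D-D\bar R_*-D\pi D.
$$
Hence, on bounded sets,
$$
\sqrt{h(z)}\asymp\|F\|+\|\Delta\Pi_{\mathcal C}\|+\|\Psi(D)\|. \tag{11}
$$
Finally,
$$
\begin{pmatrix}I&0\\-D&I\end{pmatrix}T(z_*)\begin{pmatrix}I&0\\D&I\end{pmatrix}
=\begin{pmatrix}\bar R_*+\pi D&\pi\\ \Psi(D)&\Lambda_*-D\pi\end{pmatrix}. \tag{12}
$$
Taking $z_*=z_0$ in (11) and (12) proves the proposition. In particular, every point of $\mathcal F$ has $R=R_0$ on $\mathcal C$, so (11) and (12) hold at every $z_*\in\mathcal F$. ∎

**An example for (A2).** Take a path with a leaf attached to every second vertex, and row-standardize its adjacency matrix. Consider two vertices at distance $t\ge1$, with degrees $d_0,\dots,d_t$ along the connecting path. The corresponding entry of $(W')^iW^j$ is zero if $i+j<t$, and is $(d_1\cdots d_{t-1})^{-1}d_i^{-1}$ if $i+j=t$.

In a vanishing linear combination, the coefficients can be eliminated in the order $t=4,3,2,1,0$. The cases $t=4$ and $t=0$ involve one coefficient each. For $t=3$ and $t=1$, use the adjacent degrees $(2,3)$ and $(3,2)$. For $t=2$, use $(2,3,2)$, $(3,2,3)$ and $(1,3,2)$.

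The nine matrices are thus independent on a window of fixed size. The number of disjoint identical windows is of order $n$, which gives (A2).

## Appendix B: Reduction of the Riccati Equation

The following lemma is proved in Appendix C.

**Lemma 1.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $\beta=\dim_{\mathbb R}\mathbb F$. Let $\pi_0$ be the $(r+u)\times(r+v)$ matrix with upper left block $I_r$ and zeros elsewhere. The map $D\mapsto D\pi_0D$ on $\mathbb F^{(r+v)\times(r+u)}$ has order $(\beta\kappa,\eta(m))$ at zero, where*
$$
m=(2r-|u-v|)_+,\qquad \kappa=r\{r+\min(u,v)\}-\tfrac12\lfloor m^2/4\rfloor.
$$

**Proof of Theorem 1.** Fix $z_*\in\mathcal F$ and put $T=T(z_*)$. In (11), the variables $F$, $\Delta\Pi_{\mathcal C}$ and $D$ form affine coordinates. The first two contribute $K^2+K(K-s)$ to $d$. It remains to find the order of $\Psi$ at zero.

By (12), $\Psi(D)$ represents the map that $T$ induces from the graph of $D$ to the quotient by that graph. Consider a change of basis preserving the invariant subspace $\mathcal L=\mathbb R^s\oplus0$. It changes $D$ by a local diffeomorphism and multiplies $\Psi$ on both sides by invertible matrices. It therefore preserves the order.

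*Step 1: Choice of basis.* Let $\mathcal M$ be the generalized eigenspace of $T$ at $\zeta$, taken over $\mathbb C$ if $\zeta$ is nonreal. Let $N=T-\zeta I$ on $\mathcal M$, and let $\mathcal L_\zeta$ be the corresponding part of $\mathcal L$. By (A4) and Proposition 2, $N^2=0$.

Choose a basis $\{Ne_i\},\{Nf_i\},\{Ng_i\}$ of $N\mathcal M$ adapted to the chain
$$
N\mathcal L_\zeta\ \subset\ \mathcal L_\zeta\cap N\mathcal M\ \subset\ N\mathcal M,
$$
with $e_i\in\mathcal L_\zeta$. The ranks of $N$ on $\mathcal L_\zeta$, on $\mathcal M/\mathcal L_\zeta$ and on $\mathcal M$ are $a$, $b$ and $a+b+r$. The three families therefore have sizes $a$, $r$ and $b$.

Extend $\{Ne_i,Nf_i\}$ by vectors $x_i$ to a basis of $\mathcal L_\zeta\cap\ker N$. Then extend $\{Ne_i,Nf_i,Ng_i,x_i\}$ by vectors $y_i$ to a basis of $\ker N$. The vectors $(Ne,e,Nf,x)$ form a basis of $\mathcal L_\zeta$, and $(Ng,g,f,y)$ span a complement in $\mathcal M$. Counting dimensions shows that there are $u$ vectors $x_i$ and $v$ vectors $y_i$.

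In this basis, the three blocks of $T$ at $\zeta$, for which we keep the same names, are
$$
\bar R_*-\zeta I=N_a\oplus0,\qquad \Lambda_*-\zeta I=N_b\oplus0,\qquad \pi=0\oplus\pi_0,\qquad
N_a=\begin{pmatrix}0&I_a\\0&0\end{pmatrix}. \tag{13}
$$
For conjugate eigenvalues, choose conjugate bases. Real subspaces then correspond to matrices $D$ whose blocks satisfy $D_{\bar\zeta_1\bar\zeta_2}=\overline{D_{\zeta_1\zeta_2}}$.

*Step 2: Separation of eigenvalues.* Write $D=D^{\rm d}+D^{\rm o}$, where $D^{\rm d}$ contains the blocks $D_{\zeta\zeta}$. The map $D^{\rm o}\mapsto\Lambda_*D^{\rm o}-D^{\rm o}\bar R_*$ is invertible, since each of its blocks involves two different eigenvalues.

The off-diagonal part of $\Psi(D)$ equals this linear term plus $O(\|D\|\|D^{\rm o}\|)$. The diagonal part is $\Psi(D^{\rm d})+O(\|D^{\rm o}\|^2)$. Near zero, therefore,
$$
\|\Psi(D)\|\asymp\|D^{\rm o}\|+\|\Psi(D^{\rm d})\|.
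$$
The variable $D^{\rm o}$ contributes $Ks-\sum_\zeta kl$ to $d$. The remainder splits into one real problem for each real eigenvalue and one complex problem for each conjugate pair.

*Step 3: One eigenvalue.* Partition $D_{\zeta\zeta}=(D_{ij})_{i,j=1}^3$ with row sizes $b,b,r+v$ and column sizes $a,a,r+u$. Write $[ij]=D_{i3}\pi_0D_{3j}$. By (13),
$$
\Psi=\begin{pmatrix}
D_{21}-[11]&D_{22}-D_{11}-[12]&D_{23}-[13]\\
-[21]&-D_{21}-[22]&-[23]\\
-[31]&-D_{31}-[32]&-[33]
\end{pmatrix}.
$$
Modulo the polynomial ideal generated by the entries of $\Psi_{13}$, $\Psi_{32}$ and $\Psi_{33}$, we have
$$
D_{23}\equiv D_{13}\pi_0D_{33},\qquad D_{31}\equiv-D_{33}\pi_0D_{32},\qquad D_{33}\pi_0D_{33}\equiv0.
$$
Substitution gives $[21]\equiv0$, $[23]\equiv0$, $[31]\equiv0$ and $[11]+[22]\equiv0$. Thus the entries of $\Psi_{21}$, $\Psi_{23}$, $\Psi_{31}$ and $\Psi_{11}+\Psi_{22}$ lie in that ideal. It follows that
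$$
\|\Psi\|\asymp\|\Psi_{11}\|+\|\Psi_{12}\|+\|\Psi_{13}\|+\|\Psi_{32}\|+\|D_{33}\pi_0D_{33}\|.
$$
The first four blocks can replace $D_{21},D_{22},D_{23},D_{31}$ as local coordinates. They contain
$$
2ab+b(r+u)+a(r+v)=al+bk-2ab
$$
entries. By Lemma 1, this problem has order $(\beta\{al+bk-2ab+\kappa\},\eta(m))$.

*Step 4: Addition of orders.* The factor $\beta=2$ accounts for both members of a conjugate pair. Hence
$$
d(z_*)=K^2+K(K-s)+Ks-\sum_\zeta(kl-al-bk+2ab-\kappa)=2K^2-\sum_\zeta\delta_\zeta.
$$
Each real eigenvalue and each conjugate pair contributes $\eta(m)$ once to $\nu(z_*)$. This proves (5). ∎

## Appendix C: Volume of Nearly Square-Zero Matrices

We prove Lemma 1. Passing from singular values to a minimization over their exponents follows an idea of Zheng and Tse (2003). The additional difficulty is that the two factors of $D\pi_0D$ share a block, so their singular vectors are dependent.

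**Proof of Lemma 1.** If $r=0$, the map vanishes and has order $(0,0)$. Assume $r\ge1$. After transposition, we may also assume $u\le v$. The map is homogeneous, so it suffices to estimate the volume in one bounded neighborhood of zero.

*Step 1: Singular values.* Split $D$ after its first $r$ rows and columns, and put $D_1=(D_{11}\ D_{12})$. Then
$$
\|D\pi_0D\|^2=\|D_{11}D_1\|^2+\|D_{21}D_1\|^2.
$$
We use the neighborhood defined by $\|D_1\|_{\rm op}\le1$, $\|D_{21}\|\le1$ and $\|D_{22}\|\le1$.

Write $D_1=USV^*$, with $S=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $1\ge\sigma_1\ge\dots\ge\sigma_r>0$. Under Lebesgue measure, $U$ and $V$ may be taken uniform and independent of each other and of $S$. The singular values have density proportional to
$$
\prod_i\sigma_i^{\beta(u+1)-1}\prod_{i<j}(\sigma_i^2-\sigma_j^2)^\beta; \tag{14}
$$
see Edelman and Rao (2005).

Given $D_1$, the set of $D_{21}$ with $\|D_{21}D_1\|=\|D_{21}US\|\le\varepsilon$ has volume comparable to
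$$
\prod_i\min(1,\varepsilon/\sigma_i)^{\beta v}. \tag{15}
$$
Moreover, $\|D_{11}D_1\|=\|SQ_1S\|$, where $Q_1$ is the top $r\times r$ block of $Q=\operatorname{diag}(U^*,I_u)V$. The matrix $Q$ is uniform among $(r+u)\times r$ matrices with orthonormal columns.

*Step 2: Singular vectors.* Put $p_{ij}=\min\{1,\varepsilon/(\sigma_i\sigma_j)\}$. We claim that, for fixed $S$,
$$
\Pr(\|SQ_1S\|\le\varepsilon)\le C\prod_{i,j=1}^rp_{ij}^\beta. \tag{16}
$$
We also claim that, if $\sigma_i\sigma_j\le\varepsilon$ whenever $i+j>r$, then
$$
\Pr(\|SQ_1S\|\le C\varepsilon)\ge c\prod_{i,j=1}^rp_{ij}^\beta. \tag{17}
$$

Realize $Q$ through the factorization $G=QA$ of a standard Gaussian matrix, where $A$ is upper triangular with positive diagonal and independent of $Q$. Let $G_1=Q_1A$ be the top block of $G$. Then $SG_1S=(SQ_1S)(S^{-1}AS)$. For upper triangular matrices, the map $A\mapsto S^{-1}AS$ does not increase the modulus of any entry. Applying this to $A$ and $A^{-1}$ gives
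$$
\|SG_1S\|\le\|A\|\,\|SQ_1S\|,\qquad \|SQ_1S\|\le\|A^{-1}\|\,\|SG_1S\|. \tag{18}
$$
The first inequality and independence imply
$$
\Pr(\|A\|\le1)\Pr(\|SQ_1S\|\le\varepsilon)\le\Pr(\|SG_1S\|\le\varepsilon)\le C\prod_{i,j}p_{ij}^\beta.
$$
This proves (16).

For (17), let $G^0$ have ones at the positions $i+j=r+u+1$ and zeros elsewhere. Its columns are orthonormal. Set $p_{ij}=1$ for $i>r$, and consider the event
$$
|G_{ij}-G^0_{ij}|\le\frac{p_{ij}}{2(r+u)}\quad\text{for all }i,j.
$$
It has probability at least $c\prod p_{ij}^\beta$. On this event, $\|G-G^0\|\le1/2$, so $\|A^{-1}\|\le2\sqrt r$. The hypothesis of (17) also gives $\sigma_i\sigma_j|G_{ij}|\le2\varepsilon$ for $i,j\le r$. The second inequality in (18) now proves (17).

*Step 3: Minimization of the exponent.* Put $L=\log(1/\varepsilon)$ and $\sigma_i=\varepsilon^{x_i}$, so that $0\le x_1\le\dots\le x_r$. In (14), bound $\sigma_i^2-\sigma_j^2$ by $\sigma_i^2$. By (15) and (16), the required volume is at most
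$$
CL^r\int e^{-\beta Lf(x)}dx, \tag{19}
$$
where
$$
f(x)=\sum_i\{u+1+2(r-i)\}x_i+v\sum_i(1-x_i)_++\sum_{i,j}(1-x_i-x_j)_+.
$$
Let $N(t)=\#\{i:x_i\le t\}$. The three terms of $f$ are, respectively,
$$
\int_0^\infty\{r-N(t)\}\{r+u-N(t)\}\,dt,\qquad v\int_0^1N(t)\,dt,\qquad\int_0^1N(t)N(1-t)\,dt.
$$
Pair $t$ with $1-t$, and put $g(t)=N(t)+N(1-t)$. Then
$$
f(x)=r(r+u)-\int_0^{1/2}g(t)\{2r+u-v-g(t)\}\,dt+\int_1^\infty\{r-N(t)\}\{r+u-N(t)\}\,dt. \tag{20}
$$

Over nonnegative integers $g$, the maximum of $g(2r+u-v-g)$ is $\lfloor m^2/4\rfloor$. Hence $f\ge\kappa$, with equality exactly when
$$
x_r\le1\quad\text{and}\quad g(t)\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}\ \text{ for almost all }t\in(0,1). \tag{21}
$$
Let $\mathcal X$ be the set defined by (21), and put $w=\lceil m/2\rceil\le r$. Since $g(0+)\ge\#\{i:x_i<1\}$, every $x\in\mathcal X$ has $x_i=1$ for $i>w$. We now determine the dimension of $\mathcal X$.

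- Suppose $m$ is odd. For any $0<t_1<\dots<t_w<1/2$, take the first $w$ coordinates to be $1-t_1,t_2,1-t_3,\dots$, arranged in increasing order. Then $g$ alternates between $w$ and $w-1$. Thus $\mathcal X$ has dimension $w$.
- Suppose $m$ is even. Then $g$ is constant almost everywhere, so the coordinates lying in $(0,1)$ are symmetric about $1/2$, counted with multiplicity. Conversely, any $w$ points of $(0,1)$ with this symmetry give $g=w$ almost everywhere. Thus $\mathcal X$ has dimension $\lfloor w/2\rfloor$.

In both cases, $\mathcal X$ is nonempty and has dimension $\eta(m)$. It is a compact polytope, because $f$ is convex, piecewise linear and at least $\sum_ix_i$.

*Step 4: Matching bounds.* Hoffman (1952) proved that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to the linear inequalities describing $\{f\le\kappa\}$ in the ordered cone, this gives $f(x)\ge\kappa+c\operatorname{dist}(x,\mathcal X)$. Substituting $y=Lx$ bounds (19) by
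$$
C\varepsilon^{\beta\kappa}\int_{\mathbb R^r}e^{-c\operatorname{dist}(y,L\mathcal X)}dy\le C\varepsilon^{\beta\kappa}L^{\eta(m)}.
$$

For the lower bound, let $x\in\mathcal X$. If $x_i+x_j<1$, then $g\ge i+j$ on $(x_i,1-x_j)$, and (21) forces $i+j\le w\le r$. The hypothesis of (17) therefore holds on $\mathcal X$. Increasing the coordinates preserves it, so it also holds on
$$
\mathcal X+L^{-1}\prod_{i=1}^r[2i,2i+1].
$$
This set has volume at least $cL^{\eta(m)-r}$. On it, $f\le\kappa+C/L$ and $\sigma_{i+1}\le\sigma_i/2$, so that $\sigma_i^2-\sigma_j^2\asymp\sigma_i^2$ for $i<j$.

Equations (14), (15) and (17) show that $\{\|D\pi_0D\|\le C\varepsilon\}$ has volume at least $c\varepsilon^{\beta\kappa}L^{\eta(m)}$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix D: Marginal Likelihood and Nested Models

**Proof of Theorem 2.** The matrices $\Gamma_n$ are bounded, because $\|M_0\|=O(\sqrt n)$. We may therefore integrate the exponential of (3) over $B$ and $\Sigma$, using the boundedness and local positivity of $\varphi$.

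For a Borel set $\mathcal U\subset\mathcal K$, let $Z_n(\mathcal U)$ be the part of $Z_n$ arising from $z\in\mathcal U$. By (A3),
$$
ce^{-C\chi_n^2}\int_{\mathcal U}e^{-Cnh}dz\ \le\ n^{q/2}e^{-\ell(\theta_0)}Z_n(\mathcal U)\ \le\ Ce^{C\chi_n^2}\int_{\mathcal U}e^{-cnh}dz. \tag{22}
$$

Cover $\mathcal F\cap\mathcal K$ by finitely many neighborhoods to which Theorem 1 and (1) apply. On the rest of $\mathcal K$, $h$ is bounded away from zero. This bounds the integrals over $\mathcal K$ above by $Cn^{-d^*/2}(\log n)^{\nu^*}$.

Since $\tau$ is noncritical, $\mathcal F^*$ contains an interior point of $\mathcal K$, and a neighborhood of that point gives the matching lower bound. By (3), $0\le\max\ell-\ell(\theta_0)\le C\chi_n^2$. This proves (6).

Applying (22) to a small neighborhood gives (7). Finally, a compact subset of $\mathcal K$ disjoint from $\mathcal F^*$ is covered by finitely many neighborhoods whose integrals have strictly smaller order. Its posterior probability therefore tends to zero. ∎

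**Proof of Corollary 1.** In cases (a)–(c), the diagonal blocks of $T(z_0)$ are diagonalizable and have disjoint spectra. Hence $T(z_0)$ is diagonalizable, and $d=2K^2-\sum_\zeta kl$ and $\nu=0$ throughout $\mathcal F$. A simple eigenvalue has $kl=0$, which proves (a).

In case (b), zero has multiplicity $s$ in $T(z_0)$, and the other eigenvalues are simple. At any point of $\mathcal F$, $R$ vanishes on $\mathcal C=\mathcal V$. If $R$ has $j$ nonzero eigenvalues, they are therefore eigenvalues of $\bar R$, and hence of $\Lambda_0$. At $\zeta=0$ we have $(k,l)=(s-j,j)$, so
$$
d=2K^2-j(s-j).
$$

Every $j\in\{0,\dots,s\}$ occurs. Choose $j$ eigenvectors of $\Lambda_0$ that are independent modulo $\mathcal V$, and let $P$ be a projection onto their span with $P\mathcal V=\{0\}$. Then
$$
R=\Lambda_0P,\qquad \Lambda=\Lambda_0(I-P)
$$
defines a point of $\mathcal F$, since $(I-P)\Lambda_0P=0$. It is interior to $\mathcal K$ for large $\tau$. If $\mathcal V=\{0\}$, we may take $P$ orthogonal, and then $\|z\|^2=\|\Lambda_0\|^2<\tau$. Maximizing $j(s-j)$, and applying (7) at $z_0$, proves all assertions about (b).

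In case (c), zero has multiplicity $K$ in $T(z_0)$. If its multiplicity in $\bar R$ is $j\le s$, then $d=2K^2-j(K-j)$. To attain a given $j$, let $P$ be the orthogonal projection onto a space that contains $\mathcal C$ and is spanned by $K-j$ eigenvectors of $R_0$. The pair
$$
R=PR_0,\qquad\Lambda=(I-P)R_0
$$
lies in $\mathcal F$, has the required multiplicity, and satisfies $\|z\|^2=\|R_0\|^2<\tau$. Maximizing over $j$ proves (c).

In case (d), a fixed dilation $z\mapsto tz$ changes $h$ only by bounded factors. For small $t$, it maps any given bounded set into any given neighborhood of zero. No point can therefore have a larger volume order than the origin, so $0\in\mathcal F^*$. At the origin,
$$
k=r=s,\qquad l=K,\qquad a=b=u=0,\qquad v=K-s.
$$
Substitution into (4) proves (d). ∎

**Proof of Corollary 2.** By (3), a maximum likelihood estimator satisfies $H_n(\hat\theta)=O_p(1)$. Thus $\hat R=O_p(\alpha_n^{-1/2})$ and $\hat R+\hat\Lambda-\Lambda_0=O_p(n^{-1/2})$, which proves consistency.

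On $\mathcal K$, the last term of $H_n$ lies between $0$ and $C\alpha_n$. Hence (22) holds with $h_0$ in place of $h$, after multiplying its lower bound by $e^{-C\alpha_n}$.

Apply the calculation for case (b) to $h_0$, that is, with $\Pi=0$. The compact set $\{z\in\mathcal K:\operatorname{sr}(R)\le c_0\}$ contains only zeros with $j=0$, for which $d=2K^2$. The interior of $\mathcal K$ contains a zero with $d=2K^2-\lfloor K^2/4\rfloor$. Therefore
$$
\Pr\{\operatorname{sr}(R)\le c_0\mid Y\}\le n^{-\lfloor K^2/4\rfloor/2}\,e^{C\alpha_n+O_p(1)}\to0
$$
in probability. ∎

## Appendix E: Penalized Likelihood near the Origin

The proof uses the fourth-root scaling familiar from likelihoods with singular information (Rotnitzky et al., 2000).

**Proof of Theorem 3.**

*Step 1: Coordinates.* Here $Y=XB_0+E$ and $s=K-\dim\mathcal V\ge1$. Let the columns of $V$ be an orthonormal basis of $\mathcal V$, and put
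$$
\widetilde X=[X,\ M_1V],\qquad \widetilde B=\begin{pmatrix}B-B_0+\Gamma_nR'\\V'R'\end{pmatrix}.
$$
By (A1) and (A3), $M_1=M_1VV'$ and $\widetilde X'\widetilde X\asymp nI$.

With $P_1=R+\Lambda$, $P_2=\Lambda R$ and $Q=\widetilde B\Lambda'$, the residual matrix is
$$
\mathcal E=E-WEP_1'+W^2EP_2'-\widetilde X\widetilde B+W\widetilde XQ.
$$
Up to a constant, $\ell$ is the restriction of
$$
L_n(P_1,\widetilde B,\Sigma,P_2,Q)=\log\det(I-P_1\otimes W+P_2\otimes W^2)-\tfrac n2\log\det\Sigma-\tfrac12\operatorname{tr}(\Sigma^{-1}\mathcal E'\mathcal E),
$$
whose five arguments we regard as free.

At the true value, the first derivatives of $L_n$ are centered linear–quadratic Gaussian forms with variance $O(n)$. The second derivatives have means and variances $O(n)$. The third derivatives are $O_p(n)$ uniformly in a fixed neighborhood. These bounds follow from (A1) and $\|\widetilde X\|^2=O(n)$.

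Let $\sqrt n\,\xi_n$ and $n\mathcal J_n$ be the score and Fisher information for the first four arguments. The covariance calculation in Appendix A, applied with $P_1$ and $P_2$ free, and the relation $\widetilde X'\widetilde X\asymp nI$ give $\mathcal J_n\asymp I$. Each cumulant of a fixed linear combination of the scores is $O(n)$, since its quadratic part has bounded operator norm and its linear part has squared norm $O(n)$. Thus $\xi_n\Rightarrow N(0,\mathcal J)$ along every subsequence on which $\mathcal J_n\to\mathcal J$.

Introduce the affine coordinates
$$
x=\sqrt n\,(P_1,\widetilde B,\Sigma-\Sigma_0),\qquad g=n^{1/4}R(I-\Pi).
$$
The matrix $g$ ranges over the $Ks$-dimensional space $\mathcal G=\{g:g\Pi=0\}$. In these coordinates,
$$
\sqrt nP_2=-g^2+O(n^{-1/4}),\qquad \sqrt nQ=O(n^{-1/4}),\qquad \tfrac12\sqrt n\|z\|^2=\|g\|^2+O(n^{-1/4}).
$$
Each remainder is a polynomial in $(x,g)$ whose coefficients are $O(n^{-1/4})$.

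*Step 2: Local expansion.* Let $\gamma=t\sqrt n$. Partition $\xi_n$ and $\mathcal J_n$ according to $x$ and $P_2$, and define
$$
\tilde x=\mathcal J_{n,11}^{-1}\xi_{n,1},\qquad \Xi_n=\xi_{n,2}-\mathcal J_{n,21}\tilde x.
$$
We regard $\Xi_n$ as a $K\times K$ matrix and write $\|y\|_{\mathcal J_n}^2=y'\mathcal J_ny$. Taylor expansion and completion of the square give
$$
\ell(\theta)-\tfrac\gamma2\|z\|^2=C_n-\tfrac12\big\|(x-\tilde x,-g^2)\big\|_{\mathcal J_n}^2-\langle\Xi_n,g^2\rangle-t\|g\|^2+o_p(1), \tag{23}
$$
where $C_n$ does not depend on $(x,g,t)$. The remainder and its first two derivatives in $(x,g)$ are $o_p(1)$, uniformly for bounded $(x,g,t)$.

Let $\lambda_1\ge\dots\ge\lambda_{Ks}$ be the eigenvalues of the quadratic form $g\mapsto-\langle\Xi_n,g^2\rangle$ on $\mathcal G$, and set $t_n=\lambda_1$. All these eigenvalues are $O_p(1)$.

Every subsequential limit $\Xi$ of $\Xi_n$ is a nondegenerate Gaussian matrix. Fix a unit vector $w\perp\mathcal V$. For $g=yw'\in\mathcal G$,
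$$
\langle\Xi,g^2\rangle=(w'y)(y'\Xi w).
$$
Since $K\ge2$, the vectors $w$ and $\Xi w$ are almost surely linearly independent, so this form takes both signs. The limiting largest eigenvalue is therefore positive almost surely. Hence $t_n$ is bounded away from zero in probability.

*Step 3: The maximizer and its Hessian.* Let $t=\omega t_n$, with $\omega$ in a compact subset of $(1,\infty)$. Comparing the penalized objective at $\hat\theta_\gamma$ and $\theta_0$, and using (3), gives
$$
cH_n(\hat\theta_\gamma)+\tfrac\gamma2\|\hat z_\gamma\|^2\le C\chi_n^2.
$$
Thus $(\hat x,\hat g)=O_p(1)$, uniformly in $\omega$ and in the choice of maximizer.

The main term of (23) equals $C_n$ at $(\tilde x,0)$ and is at most
$$
C_n-c\|x-\tilde x\|^2-(\omega-1)t_n\|g\|^2
$$
everywhere. Therefore $(\hat x,\hat g)=(\tilde x,0)+o_p(1)$.

Use an orthonormal eigenbasis for $\mathcal G$. At the maximizer, the negative Hessian of the penalized objective is
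$$
\operatorname{diag}\{\mathcal J_{n,11},\,2(t-\lambda_1),\dots,2(t-\lambda_{Ks})\}+o_p(1).
$$
Its smallest eigenvalue is positive and bounded away from zero in probability. The Hessian of the penalty is $\operatorname{diag}(0,2tI)+o_p(1)$.

The trace defining $d_{\rm eff}$ is invariant under affine changes of coordinates. Consequently,
$$
d_{\rm eff}(\gamma)=q+2K^2-\operatorname{tr}\{\gamma\mathcal D(\mathcal I_\gamma+\gamma\mathcal D)^{-1}\}
=q+2K^2-\sum_{i=1}^{Ks}\frac{t}{t-\lambda_i}+o_p(1).
$$
Every summand is positive, and the first equals $\omega/(\omega-1)$. This proves (8). Taking a fixed $\omega$ arbitrarily close to one completes the proof of (i).

*Step 4: Model comparison.* The hypothesis of (ii) says that $\omega_0/(\omega_0-1)>2K^2$. Choose $\omega_1>1$ so that $\omega_2=\omega_0\omega_1$ also satisfies this inequality.

With probability tending to one, the grid contains a point $\gamma$ between $\omega_1t_n\sqrt n$ and $\omega_2t_n\sqrt n$, and (8) gives $d_{\rm eff}(\gamma)<q$ there. The penalty vanishes on the VARX submodel, so $\ell(\hat\theta_\gamma)$ is at least the maximized VARX log-likelihood. The full model then has a strictly smaller criterion value for every $c_n>0$. ∎

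## References

Aoyagi, M. (2024). "Consideration on the learning efficiency of multiple-layered neural networks with linear units," *Neural Networks*, **172**, 106132.

Aoyagi, M. and Watanabe, S. (2005). "Stochastic complexities of reduced rank regression in Bayesian estimation," *Neural Networks*, **18**(7), 924–933.

Drton, M. and Plummer, M. (2017). "A Bayesian information criterion for singular models," *Journal of the Royal Statistical Society: Series B*, **79**(2), 323–380.

Edelman, A. and Rao, N. R. (2005). "Random matrix theory," *Acta Numerica*, **14**, 233–297.

Gohberg, I., Lancaster, P. and Rodman, L. (1982). *Matrix Polynomials*. Academic Press.

Hoffman, A. J. (1952). "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, **49**(4), 263–265.

Lee, L.-F. and Yu, J. (2016). "Identification of spatial Durbin panel models," *Journal of Applied Econometrics*, **31**(1), 133–162.

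Lehalleur, S. P. and Rimányi, R. (2024). "Geometry of the fibers of the multiplication map of deep linear neural networks," arXiv:2411.19920.

LeSage, J. P. and Pace, R. K. (2009). *Introduction to Spatial Econometrics*. CRC Press.

Martellosio, F. (2022). "Non-identifiability in network autoregressions," arXiv:2011.11084.

Moon, H. R. and Schorfheide, F. (2012). "Bayesian and frequentist inference in partially identified models," *Econometrica*, **80**(2), 755–782.

Nishii, R., Ohta, S. and Tanaka, S. (2026). "Multivariate spatio-temporal regression with penalized model selection and an empirical application," arXiv:2608.19664.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). "Likelihood-based inference with singular information matrix," *Bernoulli*, **6**(2), 243–284.

Schwarz, G. (1978). "Estimating the dimension of a model," *The Annals of Statistics*, **6**(2), 461–464.

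Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Yang, K. and Lee, L.-F. (2017). "Identification and QML estimation of multivariate and simultaneous equations spatial autoregressive models," *Journal of Econometrics*, **196**(1), 196–214.

Zheng, L. and Tse, D. N. C. (2003). "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Transactions on Information Theory*, **49**(5), 1073–1096.
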